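# A short proof of the high-energy error estimate for iterative phaseless inverse scattering with background information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hohage, Novikov and Sivkin introduced an iterative reconstruction of a compactly supported Schrödinger potential, in dimension $d\ge2$, from phaseless scattering data at one energy $E$ and a known background potential. Their main theorem bounds the uniform error of the $j$-th iterate by $\mathcal O(E^{-\alpha_j})$ as $E\to+\infty$, with explicit $\alpha_j$. It assumes exact data, a potential in $W^{m,1}$ with $m>d$, a power lower bound for the Fourier transform of the background, and supports lying in suitably separated convex sets. We give a short, self-contained proof of this theorem, for the same algorithms and with the same exponents. The only tools are the Neumann series and basic Fourier analysis. In particular, the required resolvent bound is proved from an algebraic identity.

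**Keywords:** Schrödinger equation, phaseless inverse scattering, background scatterer, Born series, high-energy error estimates

**AMS subject classification:** 35J10, 35P25, 35R30, 81U40

## 1 Introduction

Scattering experiments usually record the intensity of a wave and lose its phase. One way to make up for this loss is to place a known object next to the unknown one. This article concerns the convergence of a reconstruction method based on that idea.

The model is the Schrödinger equation

$$-\Delta\psi+q(x)\psi=E\psi,\qquad x\in\mathbb R^d,\quad d\ge2,\quad E>0, \tag{1.1}$$

whose differential scattering cross section we denote by $\sigma[q]$. The unknown potential $v$ and the known background $w$ may be complex-valued. They satisfy

$$v,w\in L^\infty(\mathbb R^d),\quad \operatorname{supp}v\subset D,\quad \operatorname{supp}w\subset\Omega,\quad D,\Omega\text{ bounded and convex},\quad D\text{ open}. \tag{1.2}$$

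**Problem 1.** *(A) Given that $\operatorname{dist}(D,\Omega)>\operatorname{diam}D$, find $v$ from $\sigma[v+w]$ at a fixed energy.*

*(B) Given only that $\operatorname{dist}(D,\Omega)>0$, find $v$ from $\sigma[v+w]$ and $\sigma[v]$ at a fixed energy.*

The analogous problem with two backgrounds and three cross sections was treated in [9, 2, 1]. Phase retrieval for separated objects was studied in [7], and Problem 1 was solved in the high-energy Born approximation in [10]. Hohage, Novikov and Sivkin [6] combined the formulas of [10] with the iteration that Novikov [8] had developed for data with phase. To state their result, put

$$\widehat u(p)=\mathcal Fu(p)=(2\pi)^{-d}\int_{\mathbb R^d}e^{ipx}u(x)\,dx,$$

and suppose that, for some integer $m>d$ and some $\beta>d$, $c_0>0$,

$$v\in W^{m,1}(\mathbb R^d),\qquad |\widehat w(p)|\ge c_0(1+|p|)^{-\beta},\quad p\in\mathbb R^d. \tag{1.3}$$

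Theorem 3.7 of [6] says that, for exact data, the iterates $u_E^j$ satisfy

$$\|v-u_E^j\|_{L^\infty(D)}=\mathcal O(E^{-\alpha_j})\ \text{ as }E\to+\infty,\qquad \alpha_j=\frac12\,\frac{m-d}{\beta+d}\left(1-\Big(\frac{m-d}{m+\beta}\Big)^j\right). \tag{1.4}$$

The only earlier proof known to us is the one in [6], and it draws on two other articles. It takes from [8] several estimates for the complex scattering amplitude, which rest on Agmon's weighted resolvent estimate [3], and converts them into an estimate for the squared modulus. It quotes the case $j=1$ from [10]. For the induction step it reruns, with modifications, the proofs of four theorems of [10].

We prove (1.4) without using any of these results. Three observations keep the proof short.

(i) The symbol of the free resolvent is a linear combination of a constant and $d$ one-dimensional resolvent symbols, suitably weighted; see (A.1). The resolvent bound then follows from Young's inequality.

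(ii) Once the Born series is squared, every term except the first contains a resolvent. Hence the error of the phaseless Born approximation is Lipschitz in the potential, with constant $\mathcal O(E^{-1/2})$. This one estimate serves for the first iterate and for all later ones.

(iii) The unmeasured frequencies $|p|>2\sqrt E$ need no analysis of their own. They amount to a uniform data error of size $\mathcal O(E^{-m/2})$, which every step of the iteration tolerates.

Section 2 fixes the notation and describes the algorithms. Section 3 states three lemmas and the theorem, and Section 4 compares the argument with earlier work. The proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Direct scattering

Let $B_r=\{p\in\mathbb R^d:|p|\le r\}$ and $e_k(x)=e^{ikx}$. Fix a cube $K=(-L/2,L/2)^d$ containing $D\cup\Omega$. Functions on $K$ are extended by zero.

Let $G:L^2(K)\to L^2(K)$ be the integral operator with kernel $G^+(x-y)$, where

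$$G^+(x)=\lim_{\eta\downarrow0}\,(2\pi)^{-d}\int_{\mathbb R^d}\frac{e^{i\xi x}\,d\xi}{E+i\eta-\xi^2}. \tag{2.1}$$

The limit is taken in the sense of distributions. It is the outgoing fundamental solution, a locally integrable function.

For $q\in L^\infty(K)$ and $k,l\in\mathbb R^d$ with $k^2=l^2=E$, the scattering amplitude $f[q]$ is defined by

$$\psi=e_k+G(q\psi),\qquad f[q](k,l)=(2\pi)^{-d}\int_K\overline{e_l}\,q\,\psi\,dx, \tag{2.2}$$

whenever the first equation (the Lippmann–Schwinger equation) is uniquely solvable in $L^2(K)$. The cross section is $\sigma[q]=\pi^2(2\pi)^{d-1}E^{(d-3)/2}|f[q]|^2$, so we may regard $|f[q]|^2$ as the measured quantity.

As in [6], the measurements are made on a set $\Gamma_E$ of pairs $(k,l)$ whose differences $k-l$ fill $B_{2\sqrt E}$. For a function $g$ on $\Gamma_E$, let $(\Phi g)(p)$ be its mean value over the pairs with $k-l=p$. We use only that $\Phi$ is linear, does not increase the supremum norm, and sends a function of the form $g_0(k-l)$ to $g_0(p)$.

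The error of the phaseless Born approximation is

$$N[q]=\Phi|f[q]|^2-|\widehat q\,|^2\quad\text{on }B_{2\sqrt E}. \tag{2.3}$$

Note that $N[0]=0$.

### 2.2 The known reconstruction for Problem 1

To treat the two cases together, set $\theta=0$ in case (A) and $\theta=1$ in case (B).

**The cut-off function.** Let $\delta=\operatorname{dist}(D,\Omega)$. The set of differences $D-\Omega$ is convex, and its points have norm at least $\delta$. Thus $|x+y|=2|(x+y)/2|\ge2\delta$ for $x,y\in D-\Omega$. It follows that

$$\operatorname{dist}(D-\Omega,\ \Omega-D)\ge2\delta,\qquad \operatorname{dist}(D-\Omega,\ D-D)\ge\delta-\operatorname{diam}D.$$

We can therefore fix $\chi\in C_c^\infty(\mathbb R^d)$ such that

$$\chi=1\text{ on }D-\Omega,\qquad \chi=0\text{ on }\Omega-D,\qquad (1-\theta)\chi=0\text{ on }D-D. \tag{2.4}$$

Any such function will do. The cut-off of [6] equals $1$ on $D-\Omega$ and vanishes at distances greater than $\varepsilon$ from this set, with $\varepsilon$ tacitly taken small. It satisfies (2.4) if $\varepsilon<\delta-\operatorname{diam}D$ in case (A), and if $\varepsilon<2\delta$ in case (B). Our $\Omega$ may be either the domain $\Omega_1$ of [6] or the convex hull of $\operatorname{supp}w$.

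**The basic reconstruction** ([10], [6, Algorithm 1]). For $Q\in L^\infty(B_{2\sqrt E})$ and $r>0$, put

$$h=\begin{cases}Q-|\widehat w|^2&\text{on }B_{2\sqrt E},\\ 0&\text{elsewhere},\end{cases}\qquad R_rQ(x)=\mathbf 1_D(x)\int_{B_r}e^{-ipx}\,\frac{(\widehat\chi*h)(p)}{\overline{\widehat w(p)}}\,dp. \tag{2.5}$$

This is Algorithm 1 of [6] with $\nu=1$, written in closed form. Indeed, its lines 1–4 extend $Q$ by $|\widehat w|^2$, apply $\mathcal F^{-1}$, subtract $\mathcal F^{-1}|\widehat w|^2$ and multiply by $\chi$. The outcome is $\chi\mathcal F^{-1}h$, whose Fourier transform is $\widehat\chi*h$. Lines 5–6 perform the division and the truncated inversion in (2.5).

**The iteration** ([6, Algorithms 2(A) and 2(B)]). Fix $\tau\in(0,1]$. With $\alpha_j$ as in (1.4), so that $\alpha_0=0$, let

$$r_j=2\tau E^{\gamma_j},\qquad \gamma_j=\frac{\alpha_{j-1}+1/2}{m+\beta},\qquad j\ge1. \tag{2.6}$$

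These are the radii $2\tau_j\sqrt E$ prescribed in [6, (3.10)]. Starting from the data

$$Q^1=\Phi|f[v+w]|^2-\theta\,\Phi|f[v]|^2, \tag{2.7}$$

one computes, for $j\ge1$,

$$u_E^j=R_{r_j}Q^j,\qquad Q^{j+1}=Q^1-N[u_E^j+w]+\theta N[u_E^j]. \tag{2.8}$$

## 3 Main results

The first two lemmas concern direct scattering.

**Lemma 3.1.** *For $E\ge1$, the norm of $G$ on $L^2(K)$ satisfies $\|G\|\le d(L+3)E^{-1/2}$.*

**Lemma 3.2.** *Let $M\ge1$ and $\sqrt E\ge2d(L+3)M$. Let $q,q'\in L^\infty(K)$ have norms at most $M$. Then $f[q]$ and $f[q']$ are defined, and*

$$\|N[q]-N[q']\|_{L^\infty(B_{2\sqrt E})}\le C(d,L,M)\,E^{-1/2}\|q-q'\|_\infty. \tag{3.1}$$

These lemmas are proved in Appendices A and B.

From now on, $C$ denotes constants that depend only on $d,m,\beta,c_0,L,\chi$ and on upper bounds for $\|v\|_{W^{m,1}}$, $\|v\|_\infty$, $\|w\|_\infty$. The third lemma bounds the error of the basic reconstruction by the distance of its input from the ideal input

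$$Q_*=|\widehat v+\widehat w|^2-\theta|\widehat v|^2. \tag{3.2}$$

**Lemma 3.3.** *Assume (1.2), (1.3) and (2.4). Then, for $E\ge1$, $r\ge1$ and $Q\in L^\infty(B_{2\sqrt E})$,*

$$\|v-R_rQ\|_\infty\le Cr^{d-m}+Cr^{d+\beta}\Big(\|Q-Q_*\|_{L^\infty(B_{2\sqrt E})}+E^{-m/2}\Big). \tag{3.3}$$

Lemma 3.3 is proved in Appendix C. Applying Lemmas 3.2 and 3.3 in turn gives the theorem.

**Theorem 3.4** ([6, Theorem 3.7]). *Let $d\ge2$, and let $v,w$ satisfy (1.2) and (1.3). Assume $\operatorname{dist}(D,\Omega)>\operatorname{diam}D$ in case (A) and $\operatorname{dist}(D,\Omega)>0$ in case (B). Then for each $j\ge1$ there are $C_j$ and $E_j$ such that, for $E\ge E_j$, the iterate $u_E^j$ of (2.4)–(2.8) is well defined and*

$$\|v-u_E^j\|_{L^\infty(D)}\le C_jE^{-\alpha_j},\qquad \alpha_j=\frac12\,\frac{m-d}{\beta+d}\left(1-\Big(\frac{m-d}{m+\beta}\Big)^j\right). \tag{3.4}$$

*The numbers $C_j$ and $E_j$ depend only on $j$, $\tau$ and the quantities on which $C$ depends.*

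The proof is in Appendix D.

## 4 Conclusions

Theorem 3.4 and the algorithms are due to Hohage, Novikov and Sivkin [6]. The plan of gaining a factor $E^{-1/2}$ at each step and balancing it against a frequency cut-off goes back to Novikov [8]. Isolating the cross-correlation of $v$ and $w$ by its support, as in (C.2), is the device of [7, 10], and is familiar from off-axis holography. Our contribution is a shorter route to the estimates.

Lemma 3.2 is a compactly supported version of [6, Lemma 3.6]. That lemma is deduced from several estimates of [8] through an auxiliary lemma and an expansion with three remainder terms. Here no estimate for differences of complex amplitudes is needed. Multilinear bounds for Born terms are a standard tool; see, for example, [4]. Schotland and Yu [11] square the Born series of the total field to construct an inverse Born series, and we apply the same expansion to the scattering amplitude.

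Lemma 3.3 takes the place of the modified proofs of Theorems 5.1, 5.2, 6.1 and 6.2 of [10]. In that approach, as recalled in [6, Section 3.1], the unmeasured frequencies are estimated separately, using the rapid decay of $\widehat\chi$ and the gap between $B_r$ and the boundary of $B_{2\sqrt E}$. We need only $\widehat\chi\in L^1$, and no gap.

Lemma 3.1 is a local form of Agmon's estimate [3]. Reducing such estimates to ordinary differential equations is classical; see [3], and also [5], where partial Fourier transforms are combined with a partition of unity in frequency. Identity (A.1) makes such a partition unnecessary.

## Appendix A. Proof of Lemma 3.1

Let $z=E+i\eta$ with $\eta>0$. For $n=1,\dots,d$, define $\lambda_n$ by

$$\lambda_n^2=z-\sum_{s\ne n}\xi_s^2,\qquad \operatorname{Im}\lambda_n>0.$$

Then $\lambda_n^2-\xi_n^2=z-\xi^2$ and $\sum_n\lambda_n^2=z+(d-1)(z-\xi^2)$. Hence

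$$\frac{z}{z-\xi^2}=\sum_{n=1}^d\frac{\lambda_n^2}{\lambda_n^2-\xi_n^2}-(d-1). \tag{A.1}$$

Consider the Fourier multiplier given by the $n$-th summand, and write $\lambda=\lambda_n$, which does not depend on $\xi_n$. After Fourier transformation in the variables other than $x_n$, this operator is convolution in $x_n$ with

$$\kappa(t)=\frac{\lambda}{2i}\,e^{i\lambda|t|}.$$

If $\operatorname{Re}\lambda^2\ge0$, then $|\lambda|^2\le|z|$, so $\int_{-L}^L|\kappa|\le L|z|^{1/2}$. If $\operatorname{Re}\lambda^2<0$, then $|\operatorname{Re}\lambda|<\operatorname{Im}\lambda$, so $\int_{\mathbb R}|\kappa|=|\lambda|/\operatorname{Im}\lambda\le2$.

By Young's inequality in $x_n$ and Plancherel's theorem in the other variables, the operator restricted to the slab $\{|x_n|<L/2\}\supset K$ has $L^2$ norm at most $L|z|^{1/2}+2$. So (A.1) gives

$$|\langle(z+\Delta)^{-1}\varphi_1,\varphi_2\rangle|\le\frac{d\,(L|z|^{1/2}+3)}{|z|}\,\|\varphi_1\|_2\|\varphi_2\|_2,\qquad \varphi_1,\varphi_2\in C_c^\infty(K).$$

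Letting $\eta\downarrow0$ and using (2.1) and $E\ge1$ proves the lemma. $\square$

## Appendix B. Proof of Lemma 3.2

Lemma 3.1 gives $M\|G\|\le1/2$. Thus the equation in (2.2) is uniquely solved by its Neumann series, and

$$f[q]=\sum_{a\ge0}f_a[q],\qquad f_a[q](k,l)=(2\pi)^{-d}\int_K\overline{e_l}\;q\,(Gq)^ae_k\,dx.$$

The series converges absolutely and uniformly in $(k,l)$. Since $f_0[q](k,l)=\widehat q(k-l)$,

$$N[q]=\Phi\sum_{a+b\ge1}f_a[q]\,\overline{f_b[q]}. \tag{B.1}$$

There are $n+1$ terms with $a+b=n$. Each contains $n$ factors $G$ and is real-linear in each of its $n+2$ factors $q$. Replace these factors by $q'$ one at a time. As $\|e_k\|_{L^2(K)}\|e_l\|_{L^2(K)}=L^d$, each replacement changes the term by at most $L^{2d}\|G\|^nM^{n+1}\|q-q'\|_\infty$. Therefore

$$|N[q]-N[q']|\le L^{2d}M^2\,\|G\|\,\|q-q'\|_\infty\sum_{n\ge1}\frac{(n+1)(n+2)}{2^{n-1}}.$$

The sum is finite, so Lemma 3.1 yields (3.1). $\square$

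## Appendix C. Proof of Lemma 3.3

Integration by parts gives $|\widehat v(p)|\le C(1+|p|)^{-m}$. Consider, on all of $\mathbb R^d$,

$$H=Q_*-|\widehat w|^2=\widehat v\,\overline{\widehat w}+\widehat w\,\overline{\widehat v}+(1-\theta)\,\widehat v\,\overline{\widehat v}. \tag{C.1}$$

For bounded, compactly supported $\varphi_1,\varphi_2$, the function

$$\mathcal F^{-1}\big(\widehat\varphi_1\overline{\widehat\varphi_2}\big)(x)=(2\pi)^{-d}\int\varphi_1(x+y)\overline{\varphi_2(y)}\,dy$$

vanishes outside $\operatorname{supp}\varphi_1-\operatorname{supp}\varphi_2$. So the inverse transforms of the three terms in (C.1) vanish outside $D-\Omega$, $\Omega-D$ and $D-D$, respectively. By (2.4), multiplication by $\chi$ keeps the first and removes the other two. That is,

$$\widehat\chi*H=\widehat v\,\overline{\widehat w}. \tag{C.2}$$

Let $h$ be as in (2.5). On $B_{2\sqrt E}$ we have $h-H=Q-Q_*$. Outside this ball, $|h-H|=|H|\le C|\widehat v|\le CE^{-m/2}$ by (C.1). Hence

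$$\|h-H\|_\infty\le\|Q-Q_*\|_{L^\infty(B_{2\sqrt E})}+CE^{-m/2}. \tag{C.3}$$

Both $v$ and $R_rQ$ vanish outside $D$. For almost every $x\in D$, Fourier inversion and (C.2) give

$$R_rQ(x)-v(x)=\int_{B_r}e^{-ipx}\,\frac{(\widehat\chi*(h-H))(p)}{\overline{\widehat w(p)}}\,dp-\int_{|p|>r}e^{-ipx}\,\widehat v(p)\,dp.$$

By (1.3), the first integral has modulus at most $Cr^{d+\beta}\|\widehat\chi\|_{L^1}\|h-H\|_\infty$. The second has modulus at most $Cr^{d-m}$. Together with (C.3), this is (3.3). $\square$

## Appendix D. Proof of Theorem 3.4

Put $M=\|v\|_\infty+\|w\|_\infty+1$. Take $E$ so large that Lemma 3.2 applies and $r_1\ge1$. Since $\gamma_j$ increases with $j$, all $r_j\ge1$. Set $\epsilon_0=1$ and $\epsilon_j=\|v-u_E^j\|_\infty$ for $j\ge1$.

**One step.** Let $j\ge1$, and suppose that $\epsilon_{j-1}$ is defined and at most $1$. Then all potentials entering the formula for $Q^j$ have norm at most $M$, so $Q^j$ and $u_E^j$ are defined. By (2.3), (2.7) and (2.8),

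$$\begin{aligned}Q^1-Q_*&=N[v+w]-\theta N[v],\\ Q^j-Q_*&=\big(N[v+w]-N[u_E^{j-1}+w]\big)-\theta\big(N[v]-N[u_E^{j-1}]\big),\qquad j\ge2.\end{aligned}$$

Lemma 3.2, with $q'=0$ when $j=1$, gives $|Q^j-Q_*|\le CE^{-1/2}\epsilon_{j-1}$ on $B_{2\sqrt E}$. By Lemma 3.3,

$$\epsilon_j\le Cr_j^{d-m}+Cr_j^{d+\beta}\big(E^{-1/2}\epsilon_{j-1}+E^{-m/2}\big). \tag{D.1}$$

**Induction.** With $\rho=(m-d)/(m+\beta)$ we have $\alpha_j=\frac12(\rho+\dots+\rho^j)=\rho\,(\alpha_{j-1}+\frac12)$. Also $2\alpha_{j-1}\le(m-d)/(\beta+d)\le m-1$. In view of (2.6), this means that

$$(m-d)\gamma_j=\alpha_j,\qquad (m+\beta)\gamma_j=\alpha_{j-1}+\tfrac12\le\tfrac m2. \tag{D.2}$$

Suppose that $\epsilon_{j-1}\le C_{j-1}E^{-\alpha_{j-1}}\le1$ for all large $E$. For $j=1$ this holds with $C_0=1$. By (D.2), the expression in parentheses in (D.1) is at most $(C_{j-1}+1)E^{-(m+\beta)\gamma_j}$. Substituting $r_j=2\tau E^{\gamma_j}$, we get

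$$\epsilon_j\le C\Big((2\tau)^{d-m}+(2\tau)^{d+\beta}(C_{j-1}+1)\Big)E^{-(m-d)\gamma_j}=:C_jE^{-\alpha_j}.$$

Since $\alpha_j>0$, the right-hand side is at most $1$ for large $E$. This closes the induction and proves (3.4). $\square$
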